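# On the Equivalence of Classification and Regression via Random Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier needs only the sign of the regression function, so classification is often said to be easier than regression. The two minimax rates are known to agree for the classical smoothness classes and to differ for monotone functions, but a general answer has been missing. We consider an arbitrary marginal distribution and an arbitrary convex class of regression functions that is closed under exchanging the two labels. We prove that the minimax excess classification error and the minimax $L_1$ regression error from $n$ examples differ by a factor of at most $O(\log^* n)$, where $\log^*$ is the iterated logarithm. This factor cannot be improved. It becomes a constant whenever the $L_1$ and $L_2$ regression rates agree. The proof injects asymmetric label noise on purpose, so as to move the decision threshold to the current estimate of the regression function.

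## 1 Introduction

Many classifiers estimate the regression function and predict its sign. Their excess error is at most the $L_1$ error of the estimate, and it is an old question how much this bound gives away. For a fixed distribution and a consistent estimate, the excess error is of smaller order than the $L_2$ error (Devroye et al., 1996, Section 6.7). For monotone functions, even the minimax rate of classification is polynomially faster than that of regression. On the other hand, Yang (1999) showed that the two minimax rates coincide under a sufficient condition, which he verified for Besov, Lipschitz and bounded-variation classes.

This leaves the general problem open: *is classification as hard as regression over the ball of every norm, or does this depend on the local structure of smoothness classes?* The standard lower bounds place many small disjoint bumps inside the class. They say nothing about a class on an abstract domain where no such bumps are available.

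We settle the problem with an idea from the study of label noise. Gao, Yang and Zhou (2016) observed that asymmetric noise affects a nearest neighbor vote by displacing its threshold. Asymptotically the vote is misled only where the regression function lies between the true and the displaced threshold, and their R$k$NN method moves the threshold back. We use this mechanism in the opposite direction. Suitable noise moves the threshold to any chosen function. A classifier trained on the corrupted labels must then say where the regression function lies above that function and where below.

Our results are the following.

- For every convex symmetric class, every marginal and every sample size $n$, the minimax errors of classification and $L_1$ regression agree up to a factor $O(\log^* n)$. No smoothness, entropy or compactness assumption is made.
- The factor is a constant when the $L_1$ and $L_2$ regression rates agree. In particular, metric entropy alone determines the classification rate when the $L_1$ and $L_2$ entropies have the same polynomial order.
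- The factor $\log^* n$ is optimal. There is a convex symmetric class on which classification is easier by this order.

**Related Work**

The closest work is Yang (1999). Other minimax lower bounds for classification treat particular smoothness classes (Marron, 1983; Audibert and Tsybakov, 2007; Lai et al., 2024). For estimation, in contrast, general entropy characterizations are available (Yang and Barron, 1999). The probing reduction of Langford and Zadrozny (2005) estimates probabilities by classifying at many constant thresholds. It bounds the *squared* error by an average classification regret, and so loses a square root. To our knowledge, no earlier comparison covers all convex symmetric classes without a polynomial loss.

The affine effect of label noise on the regression function also appears in Natarajan et al. (2013) and Scott et al. (2013). Reeve and Kabán (2019) proved fast rates for the method of Gao et al. (2016). These works remove noise, whereas we add it to prove a statement about clean data.

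Two further ideas are borrowed. Conditioning on a random amount of data, so that a little more data changes the posterior only slightly, is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012); see also Eldan (2013). Treating moderate fluctuations and rare large ones separately in $L_1$ goes back to Kadec and Pełczyński (1962).

Section 2 fixes notation, and Section 3 states the results. Section 4 describes the noise construction. Proofs are in Section 5, examples in Section 6, and remaining questions in Section 7.

## 2 Preliminaries

Let $(\mathcal X,\mu)$ be a probability space, and let $\|\cdot\|_p$ be the norm of $L_p(\mu)$. Labels take values in $\{-1,+1\}$. A measurable $f:\mathcal X\to[-1,1]$ defines a distribution $\mathcal D_f$ of examples $z=(x,y)$ by $x\sim\mu$ and $E[y\mid x]=f(x)$. The map $f\mapsto\mathcal D_f$ is affine. The error of a classifier $h:\mathcal X\to\{-1,+1\}$ exceeds the Bayes error by
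$$\mathcal E_f(h)=\tfrac12\int(|f|-fh)\,d\mu .$$

For a nonempty class $\mathcal F$ of such functions and a sample $S_n\sim\mathcal D_f^n$, define
$$C_n(\mathcal F)=\inf_{\hat h}\sup_{f\in\mathcal F}E\,\mathcal E_f(\hat h),\qquad R_n(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_1 .$$
Define $R^{(2)}_n(\mathcal F)$ in the same way from $(E\|\hat f-f\|_2^2)^{1/2}$. Learners are jointly measurable in $(S_n,x)$, may be randomized, and know $\mu$ and $\mathcal F$. Our lower bounds on $C_n$ therefore also apply to learners that do not know $\mu$. Taking $\hat h=\operatorname{sign}\hat f$ gives
$$C_n(\mathcal F)\le R_n(\mathcal F)\le R_n^{(2)}(\mathcal F).\tag{1}$$

Suppose that positive and negative labels are flipped with probabilities $\tau_+(x)$ and $\tau_-(x)$. As in Eqn. (1) of Gao et al. (2016), the corrupted regression function is
$$\tilde f=(1-\tau_+-\tau_-)f+\tau_--\tau_+ .\tag{2}$$
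For a function $f'$, the choice $\tau_\pm=(1\pm f')/4$ gives $\tilde f=(f-f')/2$. The decision threshold for $f$ has then moved from $0$ to $f'$. We call
$$\tilde{\mathcal F}=\{(f-f')/2: f,f'\in\mathcal F\}$$
the *corrupted class*. A class is *symmetric* if $-\mathcal F=\mathcal F$. If $\mathcal F$ is convex, then $\tilde{\mathcal F}$ is convex and symmetric. If $\mathcal F$ is convex and symmetric, then $\tilde{\mathcal F}=\mathcal F$.

Write $[m]=\{1,\dots,m\}$. Let $b_1=1$ and $b_{l+1}=2^{b_l}$, and let $\log^* n$ be the least $L$ with $b_{L+1}\ge n$.

## 3 Theoretical Analysis

Our main result reverses the first inequality in Eqn. (1). We have not optimized the constants.

**Theorem 1.** *For every $\mu$, every convex $\mathcal F$ and every $n\ge3$,*
$$R_n(\mathcal F)\le 2^{45}\,(\log^* n)\,C_n(\tilde{\mathcal F}).$$
*In particular, if $\mathcal F$ is convex and symmetric, then*
$$C_n(\mathcal F)\le R_n(\mathcal F)\le 2^{45}\,(\log^* n)\,C_n(\mathcal F).$$

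The proof is in Section 5.1. On a convex symmetric class, therefore, the sign of a minimax $L_1$ estimator is a minimax classifier up to a factor $O(\log^* n)$.

Approximate symmetry is enough. Suppose that $\mathcal F$ is convex and $-\theta\mathcal F\subseteq\mathcal F$ for some $\theta\in(0,1]$. Then $\theta\tilde{\mathcal F}\subseteq\mathcal F$. Symmetric noise turns a sample from $\mathcal D_g$ into one from $\mathcal D_{\theta g}$, so $C_n(\mathcal F)\ge\theta\, C_n(\tilde{\mathcal F})$. The second statement of Theorem 1 thus holds with an extra factor $1/\theta$.

The next bound has no iterated logarithm.

**Theorem 2.** *For every $\mu$, every convex $\mathcal F$ and every $n\ge1$ with $R_n(\mathcal F)>0$,*
$$R_n(\mathcal F)\le 2^{18}\left(\frac{R^{(2)}_n(\mathcal F)}{R_n(\mathcal F)}\right)^{2}C_n(\tilde{\mathcal F}).$$

Let $N_1(\epsilon)$ and $N_2(\epsilon)$ be the $\epsilon$-covering numbers of $\mathcal F$ in $L_1(\mu)$ and $L_2(\mu)$, with centers in $\mathcal F$.

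**Corollary 1.** *Let $\mathcal F$ be convex and symmetric. If $\ln N_1(\epsilon)\asymp\ln N_2(\epsilon)\asymp\epsilon^{-p}$ as $\epsilon\to0$ for some $p>0$, then $C_n(\mathcal F)\asymp n^{-1/(2+p)}$.*

Both statements are proved in Section 5.2. They might suggest that the factor $\log^* n$ is an artifact, but it is necessary.

**Theorem 3.** *There is a universal $c>0$ with the following properties.*

1. *For every $n\ge32$ there are a finite $\mathcal X$, a marginal $\mu$ and a convex symmetric $\mathcal F$ with $R_n(\mathcal F)\ge c\,(\log^* n)\,C_n(\mathcal F)>0$.*
2. *There are a countable $\mathcal X$, a single marginal $\mu$ and a single convex symmetric $\mathcal F$ for which this inequality holds for infinitely many $n$.*

The proof is in Section 5.3. By Theorems 1 and 3, the largest possible ratio $R_n/C_n$ over convex symmetric classes is $\Theta(\log^* n)$.

## 4 The Threshold-Shift Approach

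Let $\mathcal F$ be convex and let $\pi$ be a finitely supported prior on it. Draw $f\sim\pi$ and then i.i.d. examples $z_1,z_2,\dots$ from $\mathcal D_f$. The posterior mean
$$M_t(x)=E[f(x)\mid z_1,\dots,z_t]$$
is a convex combination of the atoms of $\pi$, so $M_t\in\mathcal F$.

We use Eqn. (2) to move the threshold to $M_t$. The corrupted regression function is then $(f-M_t)/2$, and its $L_1$ norm is half the regression error. Its sign is hard to predict provided that the new examples barely change the posterior mean.

This proviso can fail at points $x$ where the error comes from rare large values, because there the posterior mean may change by a large factor in a short time. For such points we mix $m$ copies of the problem. Each copy receives only a $1/m$ share of the new examples. The rare values of different copies seldom coincide, so mixing loses little of their $L_1$ mass.

> **Algorithm 1** (Generation of a corrupted sample)
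>
> **Input:** a prior $\pi$ and integers $t\ge n$, $m\ge1$, $q\ge0$.
>
> 1. Draw $S_n=(z_1,\dots,z_n)$ from its marginal law.
> 2. Given $S_n$, draw $m$ independent copies $(f^k;z^k_{n+1},z^k_{n+2},\dots)$ from the conditional law of $(f;z_{n+1},z_{n+2},\dots)$. Let $M^k_u$ be the posterior mean computed from $S_n,z^k_{n+1},\dots,z^k_u$.
> 3. Repeat $q$ times: pick $k\in[m]$ uniformly and toss a fair coin. On heads, emit the next unused example among $z^k_{t+1},z^k_{t+2},\dots$. On tails, emit a fresh example from $\mathcal D_{-M^k_t}$.
>
> **Output:** the $q$ emitted examples.

Let $s_k$ be the number of examples taken from the $k$-th sequence. It has law $\mathrm{Bin}(q,1/(2m))$, and $(s_1,\dots,s_m)$ is independent of lines 1 and 2. Put
$$U_k=f^k-M^k_t,\qquad V_k=M^k_{t+s_k}-M^k_t .$$
Let $\mathcal G$ be the $\sigma$-field generated by $S_n$, the indices and coins of line 3, the emitted examples, and all $z^k_u$ with $u\le t+s_k$.

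**Theorem 4.** *In Algorithm 1 we have $E[U_k(x)\mid\mathcal G]=V_k(x)$ for all $k$ and $x$, and*
$$C_q(\tilde{\mathcal F})\ge\frac1{4m}\,E\left[\Big\|\sum_{k=1}^mU_k\Big\|_1-\Big\|\sum_{k=1}^mV_k\Big\|_1\right].$$

The proof is in Section 5.4. One value of $m$ will handle an exponentially long range of magnitudes, which is why $\log^* n$ values suffice.

## 5 Proofs

### 5.1 Proof of Theorem 1

We use Theorem 4 and Lemmas 1–3 below. Write $\rho=R_n(\mathcal F)$ and assume $\rho>0$.

**A hard prior.** Lemma 2 gives $R_{2n}(\mathcal F)\ge\rho/8$. By Lemma 1 there is a finitely supported prior $\pi$ under which every estimator based on $2n$ examples has expected $L_1$ error at least $\rho/16$. Also, Jensen's inequality gives $E\|\hat f-M_n\|_1\le E\|\hat f-f\|_1$ for every estimator $\hat f$ based on $S_n$. Hence
$$E\|f-M_n\|_1\le2\rho,\qquad E\|f-M_t\|_1\ge\rho/16\quad\text{for }t\le2n.\tag{3}$$

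**The case $\rho<1/n$.** A constant estimator shows that the $L_1$ diameter of $\mathcal F$ is at least $\rho$. So $\tilde{\mathcal F}$ contains functions $\pm g$ with $\|g\|_1=\rho/4$. The total variation distance between $\mathcal D_g^n$ and $\mathcal D_{-g}^n$ is at most $n\|g\|_1<1/4$. Since $\mathcal E_g(h)+\mathcal E_{-g}(h)=\|g\|_1$ for every $h$, we get $C_n(\tilde{\mathcal F})\ge3\rho/32$.

From now on assume $\rho\ge1/n$.

**Bands.** For $x\in\mathcal X$ and $t\ge n$, define
$$\sigma(x)=\rho+E\big[|f(x)-M_n(x)|\ \big|\ S_n\big],\qquad w_t(x)=\sigma(x)+|M_t(x)-M_n(x)| .$$
We omit the argument $x$. Jensen's inequality gives $E[|M_t-M_n|\mid S_n]\le\sigma$. With Eqn. (3), this yields
$$E[w_t\mid S_n]\le2\sigma,\qquad E[|f-M_t|\mid S_n]\le2\sigma,\qquad E\int\sigma\,d\mu\le3\rho.\tag{4}$$

Let $L=\log^* n$. We have $1\le w_t/\sigma\le1+2n<n^2\le b_{L+1}^2$. For each $x$ and $t$, exactly one of the events
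$$A_{l,t}=\{b_l^2\sigma\le w_t<b_{l+1}^2\sigma\},\qquad l\in[L],$$
therefore occurs. Set
$$\delta=2^{-12},\qquad q=\lfloor2^{-35}n\rfloor,\qquad m_l=\lceil\delta b_l^2\rceil .$$

**Isolating one copy.** Fix $l$ and $t\in\{n,\dots,2n-1\}$, and run Algorithm 1 with $m=m_l$. Fix $x$, and condition on $S_n$ and on the indices and coins of line 3. Write $E'$ for this conditional expectation. Under it the copies are independent.

Let $A^k$ be the event $A_{l,t}$ for copy $k$. These events have a common conditional probability $p$. By Markov's inequality and Eqn. (4), $p\le2/b_l^2$, so $(m-1)p\le2\delta\le1/2$.

Let $B^k$ be the event that $A^k$ occurs and no other $A^j$ does. The events $B^k$ are disjoint and belong to $\mathcal G$. By Theorem 4 and Jensen's inequality, $|\sum_jU_j|-|\sum_jV_j|$ has nonnegative conditional mean given $\mathcal G$. We may thus restrict to $\bigcup_kB^k$ and apply the triangle inequality:
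$$E'\Big[\Big|\sum_jU_j\Big|-\Big|\sum_jV_j\Big|\Big]\ge\sum_kE'\big[1_{B^k}(|U_k|-|V_k|)\big]-\sum_kE'\Big[1_{A^k}\sum_{j\ne k}(|U_j|+|V_j|)\Big].$$

Jensen's inequality also gives $E'[1_{A^k}(|U_k|-|V_k|)]\ge0$. By independence,
$$E'\big[1_{B^k}(|U_k|-|V_k|)\big]=(1-p)^{m-1}E'\big[1_{A^k}(|U_k|-|V_k|)\big]\ge\tfrac12E'\big[1_{A^k}(|U_k|-|V_k|)\big].$$
Since $E'|V_j|\le E'|U_j|\le2\sigma$, each term of the subtracted sum is at most
$$4\sigma(m-1)p\le4\delta\,b_l^2\sigma\,p\le4\delta\,E[1_{A_{l,t}}w_t\mid S_n].$$
Remove the conditioning, integrate over $x$ and apply Theorem 4. We obtain
$$8\,C_q(\tilde{\mathcal F})\ge\int E\Big[1_{A_{l,t}}\big(|f-M_t|-|M_{t+s}-M_t|-8\delta w_t\big)\Big]d\mu,\tag{5}$$
where $s\sim\mathrm{Bin}(q,1/(2m_l))$ is independent of $(f,z_1,z_2,\dots)$.

**Averaging over time.** Given $S_n$ and $s$, apply Lemma 3 to $Z_u=M_u-M_n$ with $B=b_{l+1}^2$. Since $Es\le q/(2\delta b_l^2)$, Eqn. (4) gives
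$$\frac1n\sum_{t=n}^{2n-1}\int E\Big[1_{A_{l,t}}\big(|M_{t+s}-M_t|-\delta w_t\big)\Big]d\mu\le\frac{6q\rho}{\delta^2n}\cdot\frac{\ln(2b_{l+1}^2)}{b_l^2}.\tag{6}$$
The last factor is summable:
$$\sum_{l\ge1}\frac{\ln(2b_{l+1}^2)}{b_l^2}=\ln2\sum_{l\ge1}\frac{1+2b_l}{b_l^2}<4 .$$

Average Eqn. (5) over $t$, insert Eqn. (6), and sum over $l\in[L]$. The indicators sum to one, so Eqns. (3) and (4) give
$$8L\,C_q(\tilde{\mathcal F})\ge\frac\rho{16}-54\,\delta\rho-\frac{24\,q\rho}{\delta^2n}\ge\frac\rho{32}.$$
Finally, Lemma 2 gives $C_n(\tilde{\mathcal F})\ge2^{-37}C_q(\tilde{\mathcal F})\ge2^{-45}\rho/L$. ∎

**Lemma 1.** *We have $R_n(\mathcal F)=\sup_\pi\inf_{\hat f}E\|\hat f-f\|_1$, where $f\sim\pi$ and $\pi$ ranges over finitely supported priors on $\mathcal F$.*

*Proof.* We use the minimax theorem of Fan (1953). It allows infimum and supremum to be exchanged for a function that is convex and lower semicontinuous in a variable ranging over a compact convex set, and concave in a variable ranging over a convex set.

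Clipping an estimator to $[-1,1]$ and averaging out its randomization do not increase its risk. Estimators may therefore be taken from the unit ball of $L_\infty(\mathcal D_0^n\otimes\mu)$, which is convex and weak-$*$ compact. The risk at $f$ equals
$$\sup_{|\psi|\le1}\int\psi\,(\hat f-f)\prod_{i=1}^n(1+y_if(x_i))\;d(\mathcal D_0^n\otimes\mu).$$
It is a supremum of weak-$*$ continuous affine functions of $\hat f$, hence convex and lower semicontinuous. The average risk is affine in $\pi$. ∎

**Lemma 2.** *Let $\mathcal F$ be convex and $0\le q<N$. Then $R_N(\mathcal F)\ge\frac{q+1}{4N}R_q(\mathcal F)$. If $0\in\mathcal F$, then also $C_N(\mathcal F)\ge\frac{q+1}{4N}C_q(\mathcal F)$.*

*Proof.* Fix $f_0\in\mathcal F$ and put $\lambda=(q+1)/(2N)$. A sample of size $N$ for $\lambda f+(1-\lambda)f_0\in\mathcal F$ arises by drawing each example from $\mathcal D_f$ with probability $\lambda$, and from $\mathcal D_{f_0}$ otherwise. By Markov's inequality, at most $q$ examples come from $\mathcal D_f$ with probability at least $1/2$.

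Given $q$ examples from $\mathcal D_f$, simulate the larger sample conditionally on this event. The conditioning at most doubles the risk of any procedure. From an estimator $\hat f$ for the larger sample, output $(\hat f-(1-\lambda)f_0)/\lambda$. This shows $R_q\le(2/\lambda)R_N$. For classification, take $f_0=0$ and use $\mathcal E_{\lambda f}=\lambda\mathcal E_f$. ∎

**Lemma 3.** *Let $\sigma>0$, and let $(Z_u)_{u\ge n}$ be a real martingale with $E|Z_u|\le\sigma$. Put $w_t=\sigma+|Z_t|$. Let $B\ge1$, and let $A_t$ be events on which $w_t<B\sigma$. For every $\delta\in(0,1]$ and every integer $s\ge0$,*
$$\sum_{t=n}^{2n-1}E\big[1_{A_t}(|Z_{t+s}-Z_t|-\delta w_t)\big]\le\frac{4s}\delta\,\sigma\ln(2B).$$

*Proof.* Define the convex function $\phi$ by $\phi(0)=0$ and
$$\phi'(z)=\operatorname{sign}(z)\,\ln\min\{1+|z|/\sigma,\ 2B\}.$$
Then $a_u=E\phi(Z_u)$ lies in $[0,\sigma\ln(2B)]$. Put
$$D_t(\Delta)=\phi(Z_t+\Delta)-\phi(Z_t)-\phi'(Z_t)\Delta\ge0.$$

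On $A_t$, every $z$ with $|z-Z_t|\le w_t$ satisfies $\sigma+|z|\le2w_t<2B\sigma$, so $\phi''(z)\ge1/(2w_t)$. Hence $D_t(\pm\delta w_t)\ge\delta^2w_t/4$. By convexity, $D_t(\Delta)\ge\delta|\Delta|/4$ whenever $|\Delta|\ge\delta w_t$. It follows that
$$1_{A_t}(|\Delta|-\delta w_t)\le(4/\delta)\,D_t(\Delta)\quad\text{for all }\Delta.$$

The martingale property gives $E\,D_t(Z_{t+s}-Z_t)=a_{t+s}-a_t$. The lemma now follows from
$$\sum_{t=n}^{2n-1}(a_{t+s}-a_t)=\sum_{u=0}^{s-1}(a_{2n+u}-a_{n+u})\le s\,\sup_ua_u .\tag{7}$$
∎

### 5.2 Proofs of Theorem 2 and Corollary 1

Write $\rho=R_n(\mathcal F)$ and $\rho_2=R_n^{(2)}(\mathcal F)$, and take the prior of Eqn. (3). The posterior mean minimizes squared error, so for $u\ge n$,
$$a_u:=E\|M_u-M_n\|_2^2\le E\|f-M_n\|_2^2\le\rho_2^2 .$$
Orthogonality of martingale increments gives $E\|M_{t+s}-M_t\|_2^2=a_{t+s}-a_t$ for fixed $s$.

Apply Theorem 4 with $m=1$, so that $Es_1=q/2$, and average over $t\in\{n,\dots,2n-1\}$. Eqns. (3) and (7) and the Cauchy–Schwarz inequality yield
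$$4\,C_q(\tilde{\mathcal F})\ge\frac\rho{16}-\rho_2\sqrt{\frac q{2n}} .$$
For $q=\lfloor n\rho^2/(512\rho_2^2)\rfloor$ this gives $C_q(\tilde{\mathcal F})\ge\rho/128$. Lemma 2 then gives $C_n(\tilde{\mathcal F})\ge2^{-18}\rho^3/\rho_2^2$, which is Theorem 2. ∎

For Corollary 1, put $\epsilon=n^{-1/(2+p)}$. By Eqn. (1) and Theorem 2, it suffices to check the standard bounds $R_n^{(2)}=O(\epsilon)$ and $R_n=\Omega(\epsilon)$.

Least squares over $N$ functions bounded by one has squared $L_2$ risk at most twice the best squared approximation error plus $O((1+\ln N)/n)$ (Györfi et al., 2002, Theorem 7.1). Applied to an $L_2$ $\epsilon$-net, this gives the upper bound.

For the lower bound, take a maximal $a\epsilon$-separated subset of $\mathcal F$ in $L_1$. It has at least $N_1(a\epsilon)$ elements. Draw $f$ uniformly from it and sample from $\mathcal D_{f/2}$, noting that $f/2\in\mathcal F$. We have $\mathrm{KL}(\mathcal D_{f/2}\|\mathcal D_{g/2})\le\|f-g\|_2^2$. As in Yang and Barron (1999), comparison with the uniform mixture over an $L_2$ $\epsilon$-net bounds the mutual information by $\ln N_2(\epsilon)+n\epsilon^2=O(\epsilon^{-p})$. For a small enough constant $a$, Fano's inequality gives $R_n=\Omega(\epsilon)$. ∎

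### 5.3 Proof of Theorem 3

We build a gadget with $L$ levels of equal $L_1$ weight. Regression will fail on every level, while the classification errors of the levels will form a telescoping sum.

**The gadget.** Fix $L\ge1$ and define
$$k_1=L,\qquad r_l=2^{5k_l},\qquad v_l=L\,(4r_l)^{r_l},\qquad k_{l+1}=v_lk_l,\qquad H=H_L=k_L .$$
Since $k_{l+1}\le2^{2^{8k_l}}$, we have
$$\log^*\big(2^{5H_L}\big)=O(L).\tag{8}$$

Let $n\ge2^{5H}$. For each $l\in[L]$, split $[H]$ into consecutive intervals of length $k_l$, called the intervals of level $l$. The gadget has a point $(J,a)$ for every such interval $J$ and every $a\in\{0,1\}^J$. A point of level $l$ has mass $k_l/(2Ln)$. The total mass is at most $H2^H/(2n)\le1$.

Put $u=H/(2Ln)$, and let $\operatorname{avg}_l$ denote the average over the intervals $J$ of level $l$. The integral of a function $\psi$ over the gadget is
$$u\sum_{l=1}^L\operatorname{avg}_l\sum_a\psi(J,a).\tag{9}$$

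For a signed measure $\nu$ on $\{0,1\}^H$ with $\sum_\omega|\nu(\omega)|\le1$, let $\nu_J$ be its marginal on $J$, and set $f_\nu(J,a)=\nu_J(a)$. These functions take values in $[-1,1]$ and form a convex symmetric class. The next two bounds hold whatever the instance space and the regression function are outside the gadget.

**Regression costs at least $Lu/10$.** Let $\nu$ be the point mass at a uniformly random $\omega$, and fix the function outside the gadget. On the gadget, $f_\nu$ is the indicator of a set of mass $Lu=H/(2n)$. Compare it with the function that vanishes on the gadget and agrees with it elsewhere. The Kullback–Leibler divergence is $H/(2n)$ bits per example, so $I(\omega;S_n)\le H/2$ bits.

Fix an estimator $\hat f$ and a level $l$. On each interval $J$ of that level, decode $\omega_J$ by maximizing $\hat f(J,\cdot)$. A decoding error forces $\sum_a|\hat f(J,a)-f_\nu(J,a)|\ge1$. The fraction of wrongly decoded intervals is at least the fraction of wrongly decoded bits.

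Let $\beta$ be the expectation of the latter fraction. Fano's inequality for each bit and concavity of the binary entropy $h_2$ give $I(\omega;S_n)\ge H(1-h_2(\beta))$. Thus $\beta\ge1/10$. By Eqn. (9), the expected $L_1$ error on the gadget is at least $Lu/10$.

**Classification costs at most $3u$.** Let $N_J$ be the number of examples whose instance has the form $(J,\cdot)$. For an interval $I$ of level $l+1$, select the interval $J\subset I$ of level $l$ with the largest $N_J$, breaking ties uniformly. At $(I,a)$, predict the majority label among the examples at $(J,a_J)$. On level 1, predict arbitrarily.

By symmetry, the selected $J$ is uniform among the $v_l$ subintervals of $I$. We claim that it has $N_J\ge r_l$ with probability at least $1-1/L$.

The points of a fixed $J$ have total mass $k_l2^{k_l}/(2Ln)\ge1/n$. Take $r_l$ disjoint groups of at least $n/(2r_l)$ examples each. Each group hits $J$ with probability at least $1/(4r_l)$, so $\Pr[N_J\ge r_l]\ge(4r_l)^{-r_l}$. Multinomial counts satisfy $\Pr[\forall J:N_J<r]\le\prod_J\Pr[N_J<r]$ (Mallows, 1968). All $v_l$ counts are therefore below $r_l$ with probability at most $e^{-L}\le1/L$, as claimed.

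Condition on the counts and on the selection, and suppose $N_J\ge r_l$. Define
$$\hat\nu_J(a)=\frac{2^{k_l}}{N_J}\sum_{i:\,x_i=(J,a)}y_i .$$
This is an unbiased estimator of $\nu_J(a)$ with variance at most $2^{k_l}/r_l$. Hence $E\sum_a|\hat\nu_J(a)-\nu_J(a)|\le2^{-k_l}\le1/L$.

Write $|\nu_J|=\sum_a|\nu_J(a)|\le1$. Our prediction is $\hat h(I,a)=\operatorname{sign}\hat\nu_J(a_J)$, so
$$\sum_a\nu_I(a)\hat h(I,a)=\sum_{a'}\nu_J(a')\operatorname{sign}\hat\nu_J(a')\ge|\nu_J|-2\sum_{a'}|\hat\nu_J(a')-\nu_J(a')| .$$
When $N_J<r_l$, the left side is still at least $|\nu_J|-2$. Let $T_l=\operatorname{avg}_l|\nu_J|\in[0,1]$. By Eqn. (9), the expected excess error on the gadget is at most
$$\frac u2\Big[2T_1+\sum_{l=1}^{L-1}\Big(T_{l+1}-T_l+\frac4L\Big)\Big]\le\frac u2\,(T_1+T_L+4)\le3u .$$

**Part 1.** Given $n\ge32$, take the largest $L$ with $2^{5H_L}\le n$. Use one gadget, and put the remaining mass on a point where all functions vanish. Then $R_n\ge(L/30)\,C_n$. Eqn. (8), applied to $L+1$, gives $L=\Omega(\log^* n)$. Theorem 1 gives $C_n>0$.

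**Part 2.** For every $L$, take $2^{3H_L}$ disjoint gadgets with parameters $L$ and $n_L=2^{5H_L}$. Their total mass is at most $\sum_LH_L2^{-H_L-1}\le1$, and any remaining mass is placed as in Part 1. Let $\mathcal F$ be the product of all the gadget classes. Put $\gamma_L=H_L2^{-2H_L}/(2L)$, which is the sum of $u$ over the gadgets with parameter $L$.

At sample size $n_L$, independent uniform priors on these gadgets give $R_{n_L}\ge L\gamma_L/10$. The classifier above has excess error at most $3\gamma_L$ on them. For the other gadgets we use $H_L\ge2^{H_{L-1}}$.

- On all gadgets with parameter larger than $L$, each $f\in\mathcal F$ has $L_1$ norm at most $\sum_{L'>L}L'\gamma_{L'}=o(\gamma_L)$.
- The gadgets with parameter smaller than $L$ contain $P=2^{O(H_{L-1})}$ points. On them, the estimator $\hat f(x)=\sum_{i:x_i=x}y_i/(n_L\mu(x))$ has expected $L_1$ error at most $\sqrt{P/n_L}=o(\gamma_L)$.

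Thus $C_{n_L}\le(3+o(1))\gamma_L$, and Eqn. (8) completes the proof. ∎

### 5.4 Proof of Theorem 4

Given $S_n$, the copies are independent, and the indices and coins of line 3 are independent of them. The fresh examples depend on the copies only through the functions $M_t^k$. Hence $E[f^k(x)\mid\mathcal G]=M^k_{t+s_k}(x)$, which is the first claim.

Let
$$g=\frac1{2m}\sum_kU_k=\frac12\Big(\frac1m\sum_kf^k-\frac1m\sum_kM^k_t\Big).$$
By convexity, $g\in\tilde{\mathcal F}$. Condition on $S_n$, on all $f^k$, and on all $z^k_u$ with $u\le t$. The emitted examples are then i.i.d. with law
$$\frac1{2m}\sum_k\big(\mathcal D_{f^k}+\mathcal D_{-M_t^k}\big)=\mathcal D_g .$$

Run any classification procedure $\hat h$ on these examples, and adjoin its independent internal randomness to $\mathcal G$. Its worst-case risk over $\tilde{\mathcal F}$ is at least $E\,\mathcal E_g(\hat h)$. Since $\hat h$ is $\mathcal G$-measurable,
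$$E\,\mathcal E_g(\hat h)=\tfrac12E\int\big(|g|-\hat h\,E[g\mid\mathcal G]\big)\,d\mu\ge\tfrac12E\big[\|g\|_1-\|E[g\mid\mathcal G]\|_1\big].$$
Substituting $E[g\mid\mathcal G]=\frac1{2m}\sum_kV_k$ gives the result. ∎

## 6 Examples

### 6.1 Monotone Functions

Neither convexity nor symmetry can be dropped from the second statement of Theorem 1. Let $\mu$ be uniform on $[0,1]$. The nondecreasing functions form a convex class that is not symmetric. The functions that are monotone in either direction form a symmetric class that is not convex.

In both cases the Bayes classifier is a threshold, so empirical risk minimization gives $C_n=O(n^{-1/2})$. The regression rate is the familiar $n^{-1/3}$; see Yang (1999) for this contrast.

### 6.2 Kernel Classes on Arbitrary Domains

Let $e_1,e_2,\dots$ be any orthonormal system in $L_2(\mu)$ with $|e_j|\le K$, and let $\alpha>1/2$. Consider
$$\mathcal F=\Big\{\sum_ja_je_j:\ \sum_jj^{2\alpha}a_j^2\le c_0^2\Big\},$$
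where $c_0>0$ is small enough that $|f|\le1$ on $\mathcal F$. This is a ball in the reproducing kernel Hilbert space with eigenvalues $j^{-2\alpha}$. We assume nothing about localization of the eigenfunctions.

The classical entropy bound for ellipsoids is $\ln N_2(\epsilon)=O(\epsilon^{-1/\alpha})$. For a matching $L_1$ bound, let $a$ be a standard Gaussian vector in $\mathbb R^d$. The map $a\mapsto\|\sum_{j\le d}a_je_j\|_1$ is 1-Lipschitz, and its mean is
$$\sqrt{2/\pi}\int\Big(\sum_{j\le d}e_j^2\Big)^{1/2}d\mu\ge\frac{\sqrt{2d/\pi}}{K}.$$
Gaussian concentration and a union bound give $e^{\Omega(d)}$ vectors of norm at most $2\sqrt d$ whose functions are $\Omega(\sqrt d)$-separated in $L_1$. Scaling by $c_0d^{-\alpha-1/2}/2$ places them in $\mathcal F$. Hence $\ln N_1(\epsilon)=\Omega(\epsilon^{-1/\alpha})$, and Corollary 1 gives
$$C_n(\mathcal F)\asymp n^{-\alpha/(2\alpha+1)} .$$

## 7 Conclusion

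Over convex symmetric classes, classification can be easier than $L_1$ regression by a factor of order $\log^* n$, and never by more. The reason is that such a class is closed under the asymmetric label noise that moves the decision threshold to any of its members. Our results impose no margin condition, and moving the threshold generally destroys one. A comparison of similar generality under the Tsybakov condition remains open.
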